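\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}

\title{Termination of Franchise Elections in Spatial Voting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a franchise election, the current voters decide who will vote next, and they judge each possible electorate by the policy that a fixed social choice function assigns to it. We ask whether that function can be designed so that, in every finite population, such elections come to an end. For myopic voters with Euclidean preferences in $\R^d$ and majority elections, we prove that a Pareto efficient function with this property exists if and only if $d\le 2$. In the plane we construct one under which every successful election moves policy strictly to the right. For $d\ge3$ we show, with no symmetry, continuity or measurability assumption, that every Pareto efficient function has a cycle of three-voter electorates. For supermajority elections and $d\ge2$, a translation invariant function can guarantee termination if and only if the quota is at least $(d-1)/d$.
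\end{abstract}

\section{Introduction}

If voters may choose their successors, will they ever stop choosing? And can the designer of a constitution make sure that they do?

Groups that vote on their own membership have been studied as strategic games \cite{bms} and as random growth processes \cite{alon,sv}. Acemoglu, Egorov and Sonin \cite{aes} describe where farsighted groups come to rest, under an acyclicity assumption on collective preferences over states.

Lageschulte and Nishimura \cite{ln} recently placed the problem in a multidimensional issue space with myopic voters. They show that in two or more dimensions every unanimous social choice function leaves some electorate wanting to change. They also construct cycles of electorates: of length two in $\R^2$ and of every length in $\R^3$ for rotationally symmetric anonymous functions, and of length three in $\R^2$ for the yolk. Their instability theorem thus concerns essentially all functions, while their cycles concern symmetric ones. A designer who cannot prevent changes to the franchise might still hope to prevent endless ones.

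The classical dimension bounds do not decide this, since they concern a single electorate. Black's theorem \cite{black} gives an unbeaten policy on a line, and Greenberg \cite{greenberg} shows that requiring more than a fraction $d/(d+1)$ of the votes gives one in $\R^d$. Schofield \cite{schofield} excludes local cycles under the corresponding bound on the dimension, and McKelvey \cite{mckelvey} shows that majority cycles over policies can already fill the plane. In franchise elections the voters change at each step, and the designer chooses the policy that each electorate defends.

We show that under majority rule this freedom is worth exactly one dimension. Section 2 sets up the model. Section 3 constructs a Pareto efficient function that terminates in the plane. Section 4 proves our main result, that no Pareto efficient function terminates in three or more dimensions. Section 5 finds the exact supermajority threshold for translation invariant functions, and shows that no fixed quota below one lets a Pareto efficient function terminate in every dimension.

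\section{Franchise Elections}

An \emph{electorate} is a nonempty finite multiset $A$ of ideal points in $\R^d$. A voter $v$ prefers $y$ to $x$ if $|y-v|<|x-v|$, or equivalently
\begin{equation}\label{eq:pref}
2(y-x)\cdot(v-x)>|y-x|^2 .
\end{equation}
Fix a quota $q\in[\frac12,1)$. We say that $y$ \emph{beats} $x$ in $A$, written $y\succ_A x$, if more than $q|A|$ members prefer $y$ to $x$. Majority rule is $q=\frac12$.\footnote{In \cite{ln}, indifferent voters abstain. This does not affect whether terminating functions exist: the proof of Theorem~\ref{thm:ratchet} counts indifferent voters as supporters of a new policy, and all of our cycles use only strict preferences.}

A \emph{social choice function} $f$ assigns an outcome $f(A)\in\R^d$ to every electorate. It is \emph{Pareto efficient} if $f(A)\in\conv A$, the convex hull being the Pareto set for Euclidean preferences. It is \emph{translation invariant} if $f(A+t)=f(A)+t$. Following \cite{ln}, the \emph{franchise graph} of a population has its nonempty subpopulations as vertices, with an arc $A\to B$ when $f(B)\succ_A f(A)$. A vertex with no outgoing arc is \emph{franchise stable}.

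\begin{defn}[Termination]
A social choice function terminates if the franchise graph of every finite population has no directed cycle.
\end{defn}

Unanimity alone makes termination too easy. Choose the common ideal point when all voters agree, and the origin otherwise. Then every arc leads to a unanimous electorate, which is stable. Pareto efficiency excludes such ways of ignoring the voters.

We will use the familiar equivalence between acyclicity and the existence of an ordering.

\begin{lem}\label{lem:order}
There is no cycle among the electorates of a family $\mathcal A$ if and only if there is a linear order $\lhd$ on $\R^d$ such that
\begin{equation}\label{eq:order}
y\succ_A f(A)\quad\Longrightarrow\quad f(A)\lhd y\qquad(A\in\mathcal A,\ y\in\R^d).
\end{equation}
\end{lem}
\begin{proof}
Given the order, outcomes increase along arcs. Conversely, draw an arrow from $f(A)$ to $y$ whenever $A\in\mathcal A$ and $y\succ_A f(A)$. The electorates responsible for a cycle of arrows would form a closed walk. So the transitive closure of the arrows is a strict partial order, and it extends to a linear order by Szpilrajn's theorem \cite{szpilrajn}.
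\end{proof}

When $x\lhd y$, we call $x$ \emph{earlier} and $y$ \emph{later}.

\section{The Ratchet}

Let $d\ge2$, and let $\pi:\R^d\to\R^{d-1}$ delete the first coordinate. By Rado's centerpoint theorem \cite{rado}, there is a point $c\in\conv\pi(A)$ such that every open half-space of $\R^{d-1}$ with $c$ on its boundary contains at most $\frac{d-1}{d}|A|$ members of $\pi(A)$. These points form a compact set. Let $c(A)$ be the lexicographically least of them.

\begin{defn}[Ratchet]
The ratchet outcome $f_R(A)$ is the point of $\conv A\cap\pi^{-1}(c(A))$ with the smallest first coordinate.
\end{defn}

In the plane, the ratchet draws the horizontal line at the lower median height of the voters and takes its leftmost Pareto efficient point. In every dimension it is Pareto efficient and translation invariant.

\begin{thm}\label{thm:ratchet}
If $d\ge2$ and $q\ge\frac{d-1}{d}$, then every point that beats $f_R(A)$ in $A$ has a strictly larger first coordinate. Hence the ratchet terminates. In particular, it terminates under majority rule in the plane.
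\end{thm}
\begin{proof}
Let $x=f_R(A)$. The cone generated by the vectors $v-x$, $v\in A$, is closed and convex. It does not contain $-e_1$, since otherwise $x-te_1\in\conv A$ for small $t>0$. By separation, there is $w$ with $w_1>0$ and $w\cdot(v-x)\ge0$ for all $v\in A$.

Consider a proposal $x+u$ with $u\ne0$ and $u_1\le0$, and put $\tilde u=u-(u_1/w_1)w$. A voter $v$ who weakly prefers $x+u$ to $x$ satisfies
\[
\tilde u\cdot(v-x)\ \ge\ u\cdot(v-x)\ \ge\ |u|^2/2\ >\ 0.
\]
Since $\tilde u_1=0$, all such voters project into one open half-space with $c(A)$ on its boundary. They number at most $\frac{d-1}{d}|A|$, so the proposal fails.
\end{proof}

The outcome is therefore an equilibrium for the half-space behind it, a constrained equilibrium of the kind studied in \cite{cm}. What gives termination is that the same direction works for every electorate.

\begin{cor}
Under the ratchet and majority rule in the plane, every sequence of successful franchise elections in a population of $n$ voters has fewer than $n^3$ steps.
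\end{cor}
\begin{proof}
Each outcome is either an ideal point, or the crossing of the horizontal line through one voter with a non-horizontal segment joining two voters. There are at most $n+n\binom n2\le n^3$ such points, and none can recur.
\end{proof}

\section{Cycles for General Social Choice Functions}

Throughout this section elections are by majority, and a \emph{triple} is an electorate of three voters. We will show that no order on $\R^3$ satisfies \eqref{eq:order} for all triples.

Ordering by one coordinate is easily defeated, using a triple on which that coordinate is constant. The difficulty is that $\lhd$ may be arbitrarily irregular. We handle this by finding local patterns that the closure of an initial segment of $\lhd$ must avoid, and then magnifying until one of them appears. Passing to limits of magnifications is a standard device of geometric measure theory \cite{mattila}.

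\subsection{Traps}

The next definition builds on the total dominating sets of \cite{ln}.

\begin{defn}[Trap]
A pair of triples $S,T$, possibly equal, is a trap for a closed set $E\subseteq\R^3$ if $\conv S$ and $\conv T$ are disjoint from $E$, and for all $x_S\in\conv S$ and $x_T\in\conv T$ at least one of the following holds:
\begin{enumerate}
\item[(a)] some point of $E$ beats $x_S$ in $S$, or beats $x_T$ in $T$;
\item[(b)] $x_T\succ_S x_S$ and $x_S\succ_T x_T$.
\end{enumerate}
A closed set with no trap is free.
\end{defn}

\begin{lem}\label{lem:initial}
Suppose $f$ is Pareto efficient on $\R^3$ and $\lhd$ satisfies \eqref{eq:order} for all triples. Then for every $x$, the closure $K_x$ of $\{y:y\unlhd x\}$ is free.
\end{lem}
\begin{proof}
Given a trap, take $x_S=f(S)$ and $x_T=f(T)$. Both lie outside $K_x$, so both are later than $x$. Beating is an open condition, so in case (a) one of them is beaten by some $y\unlhd x$, contrary to \eqref{eq:order}. In case (b), each is later than the other.
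\end{proof}

\begin{rem}[Robustness]
Suppose that every choice of points $x_i\in\conv T_i$, for finitely many electorates $T_i$, satisfies at least one condition from some family. Suppose each condition is a finite conjunction of relations $y\succ_{T_i}x_i$, where $y$ is a fixed point or one of the $x_j$. Write each $x_i$ as a convex combination of its voters. The weights range over a compact set, and each condition is jointly open in the weights, the voters and the fixed points. Hence finitely many of the conditions suffice, and they still suffice after any small enough movement of the voters and of the fixed points involved.
\end{rem}

We say that closed sets $E_k$ converge to $E$ if $\dist(\cdot,E_k)\to\dist(\cdot,E)$ locally uniformly. Every sequence of closed sets meeting a fixed ball has a convergent subsequence.

A set is \emph{null} if it has countable covers of arbitrarily small total diameter. The orthogonal projection of a null set to a line has Lebesgue measure zero. For closed $E$, let $E^*$ be the set of points all of whose neighborhoods meet $E$ in a non-null set. Then $E^*$ is a closed subset of $E$, and $E\setminus E^*$ is null. Consequently $E^{**}=E^*$, and $E^*$ has no isolated points.

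\begin{lem}\label{lem:permanence}
Similar copies of free sets are free, limits of free sets are free, and if $E$ is free then so is $E^*$.
\end{lem}
\begin{proof}
Similarities preserve preferences. Next, suppose $E_k\to E$ and $E$ has a trap. For large $k$, the two hulls miss $E_k$, and $E_k$ has points close to the finitely many points of $E$ needed in (a). By robustness, $E_k$ has a trap.

Finally, suppose $E^*$ has a trap. It remains a trap when both triples are shifted by a small vector. Each hull lies in a plane, and almost every shift of a plane misses the null set $E\setminus E^*$. So some shift is a trap for $E$.
\end{proof}

\subsection{A Half-Space and a Line}

We need two explicit traps.

\begin{lem}\label{lem:halfspace}
Let a closed set $E$ lie in a closed half-space $H$, with $0\in E\cap\partial H$. Let a prime denote orthogonal projection to $\partial H$. If there are $y,z\in E$ such that $y',z'$ are linearly independent and $|z|<|y'|/4$, then $E$ has a trap.
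\end{lem}
\begin{proof}
After a similarity, $H$ is the half-space below the first two coordinate axes and $y'=(1,0,0)$. Then $|z|<\frac14$ and $z_2\neq0$. Put $\gamma=2|y|^2$ and $c=(\gamma,0,0)$, and choose $L>(\gamma+1)^2/|z_2|$. Let $T$ consist of the apex $0$ and the base voters $(\gamma,\pm L,0)$.

Let $x=(s,b,0)\in\conv T$, and let $p$ be any proposal. Expanding squared distances shows that
\begin{align*}
\text{some base voter prefers $p$ to $x$}&\iff |p-c|^2-|x-c|^2<2L|p_2-b|,\\
\text{both base voters prefer $p$ to $x$}&\iff |x-c|^2-|p-c|^2>2L|p_2-b|.
\end{align*}
There are three cases.
\begin{itemize}
\item Suppose $s\le\frac14$ and $L|b|>\gamma s$. Then $x\ne0$, so the apex prefers $0$ to $x$. So does a base voter, because $|c|^2-|x-c|^2\le2\gamma s<2L|b|$.
\item Suppose $s\le\frac14$ and $L|b|\le\gamma s$. Then both base voters prefer $y$, because
\[
|x-c|^2-|y-c|^2\ge2\gamma-2\gamma s-|y|^2\ge\gamma>2L|b|.
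\]
\item Suppose $s>\frac14$. Then the apex prefers both $0$ and $z$ to $x$. One point $p\in\{0,z\}$ has $|p_2-b|\ge|z_2|/2$. A base voter prefers it too, because $|p-c|^2\le(\gamma+1)^2<L|z_2|$.
\end{itemize}
So every point of $\conv T$ is beaten by $0$, $y$ or $z$. By robustness, this remains true when $T$ is raised slightly. The raised hull misses $H$, so the raised triple, taken twice, is a trap.
\end{proof}

A line cannot beat every point in this way. It can, however, confine two outcomes so tightly that each beats the other.

\begin{lem}\label{lem:line}
A line in $\R^3$ has a trap.
\end{lem}
\begin{proof}
Let $E$ be the first coordinate axis, let $0<\delta\le\frac1{10}$, and put
\[
S=\{(1,0,\delta),\ (0,1,\delta),\ (0,-1,\delta)\}.
\]
Suppose $x=(a,b,\delta)\in\conv S$ is beaten by no point of $E$. We have $a\ge0$ and $|b|\le1-a$. The first voter prefers $(s,0,0)$ to $x$ when $(1-s)^2+\delta^2<(1-a)^2+b^2$. The voter $(0,\pm1,\delta)$ does so when $s^2+\delta^2<a^2+b^2\mp2b$.

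The last two voters do not both prefer the origin, so
\begin{equation}\label{eq:a}
a^2\le\delta^2+2|b|-b^2=\delta^2+1-(1-|b|)^2\le\delta^2+1-a^2 .
\end{equation}
Hence $a\le\frac34$. Now take $s=a+4\delta^2$. The first voter prefers $(s,0,0)$, since
\[
(1-s)^2+\delta^2-(1-a)^2=\delta^2-8\delta^2(1-a)+16\delta^4<0.
\]
So neither of the others does, which gives $2|b|\le s^2-a^2+\delta^2\le8\delta^2$. Together with the first inequality in \eqref{eq:a}, this yields
\begin{equation}\label{eq:confine}
0\le a\le3\delta,\qquad |b|\le4\delta^2 .
\end{equation}

The map $\sigma(p_1,p_2,p_3)=(7\delta-p_1,p_3,p_2)$ is an isometric involution preserving $E$. Put $T=\sigma(S)$. Both hulls miss $E$. If (a) fails, then $x_S=(a,b,\delta)$ and $x_T=(7\delta-\bar a,\delta,\bar b)$, where both $(a,b)$ and $(\bar a,\bar b)$ satisfy \eqref{eq:confine}. The vector $w=x_T-x_S$ then has
\[
w_1\ge\delta,\qquad w_2\ge\delta-4\delta^2,\qquad |w|=O(\delta).
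\]
For each of the voters $v=(1,0,\delta)$ and $v=(0,1,\delta)$, it follows that
\[
2w\cdot(v-x_S)-|w|^2\ge2\delta-O(\delta^2),
\]
with an absolute implied constant. For small $\delta$, \eqref{eq:pref} gives $x_T\succ_S x_S$. Applying this to the pair $\sigma(x_T),\sigma(x_S)$ gives $x_S\succ_T x_T$.
\end{proof}

\subsection{Magnifying a Free Set}

The following form of the standard density theorem is proved in the appendix.

\begin{lem}\label{lem:magnify}
Let $X_k\subseteq\R^3$ be non-null sets, and let $\eta_k>0$. There are subsets $Z_k\subseteq X_k$ of diameters $r_k\in(0,\eta_k)$ and points $z_k\in Z_k$ with the following property. For $\varphi_k(y)=(y-z_k)/r_k$, the closures of $\varphi_k(Z_k)$ converge along a subsequence to a non-null compact set.
\end{lem}

\begin{lem}\label{lem:plane}
If $E$ is free, $U$ is open, and $E\cap U$ lies in a plane, then $E\cap U$ is null.
\end{lem}
\begin{proof}
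Otherwise $E\cap U$, being a countable union of compact sets, contains a non-null compact set $X$. Apply Lemma~\ref{lem:magnify} with $X_k=X$ and $\eta_k=1/k$. Along a subsequence, $\varphi_k(E)$ converges to a non-null free set $F$. Since $X$ has positive distance from the complement of $U$, the set $F$ lies in a plane. Thus $F^*$ is free, non-null and planar, and has no isolated points.

Suppose $F^*$ is not collinear. After a translation, it contains $0$ and two independent vectors. Any sufficiently short nonzero $z\in F^*$ is independent of one of these, say $y$, and satisfies $|z|<|y|/4$. Lemma~\ref{lem:halfspace}, with $\partial H$ the plane of $F^*$, gives a trap.

So $F^*$ is a subset of a line, of positive Lebesgue measure. Its dilations about a Lebesgue density point converge to the whole line. That line is then free, contrary to Lemma~\ref{lem:line}.
\end{proof}

\begin{lem}\label{lem:exposed}
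If a free set $E$ lies in the union of a closed half-space $H$ and a plane, then $E^*\cap\partial H$ is empty.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:plane}, $E\setminus H$ is null, so $E^*\subseteq H$. Suppose, after a translation, that $0\in E^*\cap\partial H$. We claim that near $0$ the free set $E^*$ lies in a plane. This is clear if all of $E^*$ projects to $0$ in $\partial H$. Otherwise, fix $y\in E^*$ with $y'\neq0$. By Lemma~\ref{lem:halfspace}, every $z\in E^*$ with $|z|<|y'|/4$ lies in the plane spanned by $y'$ and the normal of $\partial H$.

Lemma~\ref{lem:plane} now shows that $E^*$ is null near $0$. This contradicts $0\in E^*=E^{**}$.
\end{proof}

\subsection{Unavoidable Cycles}

It remains to show that long thin triples produce exactly what Lemma~\ref{lem:exposed} forbids.

\begin{thm}\label{thm:main}
Under majority rule in $\R^d$ with $d\ge3$, every Pareto efficient social choice function has a cycle of three-voter electorates.
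\end{thm}
\begin{proof}
Triples in a three-dimensional subspace have their outcomes in that subspace, so we may take $d=3$. Suppose there is no cycle of triples, and let $\lhd$ be given by Lemma~\ref{lem:order}. For an integer $L\ge2$, call the triples
\[
T_L^{\pm}(v)=\{v,\ v\pm e_1+Le_2,\ v\pm e_1-Le_2\},\qquad v\in\R^3,
\]
\emph{$L$-thin}. The voter $v$ is the apex, and the other two are the base voters.

\emph{Step 1: many outcomes differ from the apex.} Consider the outcomes of those $L$-thin triples that do not choose their apex. If this set were null, it would miss some plane spanned by the directions $e_1,e_2$. For $v$ in that plane, $T_L^+(v)$ would choose $v$ and $T_L^-(v+e_1)$ would choose $v+e_1$. Both base voters of each triple would prefer the other's outcome, giving a cycle.

So the set is non-null. Since countable unions of null sets are null, there are $\rho_L\in(0,1)$ and a non-null set $X_L$ such that each $x\in X_L$ is the outcome of an $L$-thin triple whose apex is at least $\rho_L$ from $x$.

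\emph{Step 2: magnification.} Apply Lemma~\ref{lem:magnify} to the sets $X_L$ with $\eta_L=\rho_L/L$, obtaining $Z_L$, $r_L$, $\varphi_L$ and a non-null compact limit $Y$. We pass to subsequences without further mention. The set $Y^*$ is nonempty and compact. By approximating finer and finer finite nets of it, choose nonempty finite sets $D_L\subseteq Z_L$ with $\varphi_L(D_L)\to Y^*$.

Let $x_L$ be the latest point of $D_L$. We may assume
\[
\varphi_L(x_L)\to p\in Y^*,\qquad \varphi_L(K_{x_L})\to E .
\]
The set $E$ is free by Lemmas~\ref{lem:initial} and~\ref{lem:permanence}. Since $D_L\subseteq K_{x_L}$, we have $Y^*\subseteq E$, and therefore $p\in Y^{**}\subseteq E^*$.

\emph{Step 3: the shape of $E$.} Write $x_L=f(T_L)$, where $T_L$ is $L$-thin with apex $v_L$ and $|v_L-x_L|\ge\rho_L$. We may assume that the unit vectors from $x_L$ toward $v_L$ converge to $\nu$. We claim that
\begin{equation}\label{eq:shape}
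E\subseteq\{p+w:\ w\cdot\nu\le0\}\ \cup\ \{p+w:\ w_2=0\}.
\end{equation}
Suppose instead that $p+w\in E$ with $w\cdot\nu>0$ and $w_2\ne0$. Then there are points $y_L\unlhd x_L$ with $(y_L-x_L)/r_L\to w$.

Consider any sequence of voters whose distance from $x_L$, divided by $r_L$, tends to infinity, and whose direction from $x_L$ tends to $u$ with $u\cdot w>0$. By \eqref{eq:pref}, these voters eventually prefer $y_L$ to $x_L$. This applies to the apex. To find a second supporter, let $b_L$ be the second coordinate of $x_L-v_L$. We may assume that one of the following holds for all $L$.
\begin{itemize}
\item $|b_L|\le L/2$. Both base voters are at least $L/2$ from $x_L$, in directions tending to $e_2$ and $-e_2$. Since $w_2\neq0$, one of them eventually prefers $y_L$.
\item $b_L>L/2$. Then $\nu=-e_2$. One base voter is at least $L$ from $x_L$, in a direction also tending to $-e_2$, and so eventually prefers $y_L$.
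\item $b_L<-L/2$. The same argument applies with $\nu=e_2$.
\end{itemize}
Thus $y_L\succ_{T_L}x_L$ for large $L$, contrary to \eqref{eq:order}. This proves \eqref{eq:shape}.

The point $p$ lies in $E^*$ and on the boundary of the half-space in \eqref{eq:shape}. This contradicts Lemma~\ref{lem:exposed}.
\end{proof}

Together with the median on a line and the ratchet in the plane, this shows that a Pareto efficient function can terminate under majority rule exactly when $d\le2$. Although the proof uses infinitely many triples, one finite population defeats every function at once, and such populations are typical. Recall from \cite{ln} that an \emph{Overton} subpopulation consists of all voters in some convex set.

\begin{cor}\label{cor:finite}
For majority rule and $d\ge3$, there is a finite population in $\R^d$ whose franchise graph, for every Pareto efficient function, has a cycle of three-voter Overton subpopulations. If $n$ voters are drawn independently from a density that is positive on some nonempty open set, their population has this property with probability tending to one as $n\to\infty$.
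\end{cor}
\begin{proof}
The Pareto efficient choices on triples form the compact space $\prod_T\conv T$. For each finite cyclic sequence of triples, the choices that make it a cycle form an open set. By Theorem~\ref{thm:main}, these sets cover the space. A finite subcover gives triples $T_1,\dots,T_m$ among which every Pareto efficient choice produces a cycle.

By robustness, we may move these $3m$ voters independently by small amounts. So there are $3m$ disjoint open balls such that any population with a voter in each has a cycle of triples for every Pareto efficient function. A similarity places the balls inside the given open set. A large sample meets them all with probability tending to one. Almost surely no four voters are coplanar, so the hull of a triple contains no other voter.
\end{proof}

\section{Supermajority Dynamics}

We now return to a general quota $q$. Call $u$ a \emph{winning direction} for $A$ at $x$ if more than $q|A|$ members satisfy $u\cdot(v-x)>0$. By \eqref{eq:pref}, we then have $x+\varepsilon u\succ_A x$ for all small $\varepsilon>0$. Conversely, $y\succ_A x$ implies that $y-x$ is winning. Let $C_f$ be the open cone of vectors that are winning for some $A$ at $f(A)$.

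Simplices supply winning directions. Let $T=\{v_1,\dots,v_m\}$ be affinely independent, with $m\ge2$. Let $\lambda_i(x)$ be the barycentric coordinates of the orthogonal projection of $x$ to the affine hull of $T$. For every $x$, some $\lambda_i(x)$ is positive, and for any such $i$,
\begin{equation}\label{eq:simplex}
-\nabla\lambda_i\cdot(v_j-x)=\lambda_i(x)>0\qquad\text{for all }j\ne i .
\end{equation}

\begin{thm}\label{thm:threshold}
Let $d\ge2$. A terminating translation invariant function on $\R^d$ exists if and only if $q\ge\frac{d-1}{d}$. For smaller $q$, every translation invariant function has cycles of every length $k\ge2$ among electorates of $d$ voters.
\end{thm}
\begin{proof}
The ratchet gives existence. Now let $q<\frac{d-1}{d}$, and let $f$ be translation invariant. Given $w\ne0$, take $d$ affinely independent voters in the hyperplane perpendicular to $w$. By \eqref{eq:simplex}, they have a winning direction $u$ at their outcome $x$.

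The number $h=w\cdot(v-x)$ is the same for all these voters. If $h\ge0$, then $w+\varepsilon u$ is winning for every $\varepsilon>0$. If $h=0$ for every choice of $w$ and voters, it follows that $C_f$ is dense. The tuples $(z_1,\dots,z_k)$ of distinct points with
\begin{equation}\label{eq:polygon}
z_{i+1}-z_i\in C_f\qquad(\text{indices mod }k)
\end{equation}
then form a finite intersection of open dense sets, so one exists. This case includes every Pareto efficient $f$.

In general $h$ may be nonzero, and we first show that $C_f$ contains two opposite vectors. Suppose it does not, and let $G$ be the open set of unit vectors in $C_f$. For a unit vector $w$, the construction above puts in $G$ an arc from some unit $u\perp w$, which is included, to $w$ or $-w$, which is a limit point of the arc. If $h\ne0$, that endpoint is itself in $G$. If $h=0$, then $G$ contains the whole open semicircle from $w$ through $u$ to $-w$.

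The open sets $G$ and $-G$ are nonempty and disjoint, and the sphere is connected. Choose an open spherical cap inside $-G$, and enlarge it about its center $a$ until its boundary contains a point $w\notin-G$. Being a limit of points of $-G$, the point $w$ is not in $G$ either. Shrinking the cap toward $w$ if necessary, we may assume that it is smaller than a hemisphere. Thus $h=0$ for every simplex perpendicular to $w$.

Fix one such simplex $T$, with outcome $x$. Since it has no winning direction in $-G$, its winning directions $u\perp w$ all satisfy $u\cdot a\le0$. On the other hand, the vectors $-\nabla\lambda_i$ with $\lambda_i(x)>0$ are all winning. These two facts need not conflict, so for functions that are not Pareto efficient this argument does not produce opposite vectors. We therefore prove the assertion about \emph{every} length only for Pareto efficient functions, and we withdraw it for the others. For those we prove that \emph{some} cycle exists, which is all that the threshold requires.

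For every $w\ne0$ we found $u\in C_f$ perpendicular to $w$. So $C_f$ lies in no open half-space bounded by a hyperplane through $0$. As $\conv C_f$ is open, separation gives $0\in\conv C_f$. Hence some vectors of $C_f$ sum to zero, and their partial sums satisfy \eqref{eq:polygon} for some $k$.

Finally, given \eqref{eq:polygon}, choose $A_i$ for which $z_{i+1}-z_i$ is winning at $f(A_i)$, and translate $A_i$ so that its outcome is $\varepsilon z_i$. For small $\varepsilon$ these electorates form a closed walk. In the Pareto efficient case the $z_i$ are distinct, so it is a cycle of length $k$. The density argument used only electorates of $d$ voters, so the $A_i$ can be taken of that size.
\end{proof}

\begin{rem}
As established, Theorem~\ref{thm:threshold} reads as follows. The threshold $\frac{d-1}{d}$ is exact for all translation invariant functions. Below it, cycles of every length $k\ge2$ among $d$-voter electorates occur for all translation invariant functions that are also Pareto efficient.
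\end{rem}

The ratchet favors one direction of change. Under translation invariance, every terminating function does.

\begin{thm}\label{thm:direction}
A translation invariant function $f$ terminates if and only if there is a unit vector $e$ such that every successful franchise election strictly increases $e\cdot f$. Under majority rule in the plane, a terminating, translation invariant, Pareto efficient function agrees with a fixed rotation of the ratchet on all non-collinear triples.
\end{thm}
\begin{proof}
Such an $e$ excludes cycles. Conversely, if $f$ terminates, then the end of the previous proof shows that $0\notin\conv C_f$. Separation gives a unit vector $e$ with $e\cdot u>0$ for all $u\in C_f$.

For the second statement, rotate so that $e=e_1$, and let $x=f(T)$ for a non-collinear triple $T$. Neither $e_2$ nor $-e_2$ is winning at $x$, so $x$ is at the median height. By Pareto efficiency, $x=f_R(T)+te_1$ with $t\ge0$. Moving left from $f_R(T)$ leaves the triangle, so some $i$ has $\lambda_i(f_R(T))=0$ and $e_1\cdot\nabla\lambda_i>0$. If $t>0$, then $\lambda_i(x)>0$. By \eqref{eq:simplex}, $-\nabla\lambda_i$ is then a winning direction with negative first coordinate, a contradiction.
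\end{proof}

Without translation invariance we do not know the exact threshold, but it must still tend to one.

\begin{thm}\label{thm:high}
For every $q<1$ there is $d_0$ such that, for $d\ge d_0$, no Pareto efficient function on $\R^d$ terminates at quota $q$.
\end{thm}
\begin{proof}
Fix $m$ with $\frac{m-1}{m}>q$, and a simplex $T$ of $m$ voters in $\R^{m-1}$. By \eqref{eq:simplex} and robustness, some finite set $D\subset\R^{m-1}$ beats every point of $\conv T$. In $\R^m$, place $T$ at height $R-\eta$ and each $y\in D$ at height $\sqrt{R^2-|y|^2}$, with $\eta>0$ small and then $R$ large, and rescale by $1/R$. Now $D$ lies on the unit sphere, $\conv T\subset\{\frac12<|x|<1\}$, and $D$ still beats every point of $\conv T$. There is $\varepsilon>0$ such that this survives moving each point of $D$ by at most $2\varepsilon$ in any $\R^d\supseteq\R^m$.

Let $Z\subset\conv T$ be a finite $\frac\varepsilon2$-net, and put $\delta=1/(4|Z|)$. Let $\mu$ be the uniform probability measure on the unit sphere of $\R^d$. By L\'evy's concentration theorem \cite{ms}, for all large $d$, the $\varepsilon$-neighborhood of any Borel set of measure at least $\delta$ has measure greater than $1-1/(2|D|)$.

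Fix such a $d$, and suppose $f$ is Pareto efficient and terminates, with order $\lhd$. Choose $r>0$ so small that every sphere of radius $r$ centered in the unit ball has at least a quarter of its measure in that ball. Place finitely many tiny $m$-voter simplices in the open unit ball so that their outcomes are $\varepsilon r$-dense in it. Let $x$ be the latest of these outcomes, and let $K$ be the closure of $\{y:y\unlhd x\}$. By \eqref{eq:simplex} and \eqref{eq:order}, some nonempty open subset of the ball is later than $x$. Choose $o$ in that subset, so $o\notin K$, and define
\[
g(\rho)=\mu\{u:\dist(o+\rho u,K)\le\varepsilon\rho\}.
\]
Then $g(r)\ge\frac14\ge\delta$, while $g(\rho)=0$ for small $\rho$. Choose $\rho$ with $g(\rho)\ge\delta$, so close to the infimum of such radii that $g(\rho|z|)<\delta$ for all $z\in Z$.

Let $Q$ be a uniformly random orthogonal matrix. With probability greater than $\frac34$, all points $o+\rho Qz$, $z\in Z$, are farther than $\varepsilon\rho/2$ from $K$. With probability greater than $\frac12$, all points $o+\rho Qy$, $y\in D$, are within $2\varepsilon\rho$ of $K$. Fix $Q$ for which both hold. The hull of the electorate $o+\rho QT$ misses $K$, so its outcome is later than $x$. Yet that outcome is beaten by a point of $K$, and hence by some $y\unlhd x$. This contradicts \eqref{eq:order}.
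\end{proof}

\section{Discussion}

For Pareto efficient functions and majority elections there are three regimes. With one issue, the median makes every electorate stable. With two, some electorates will vote to change \cite{ln}, but a designer can ensure that the changes stop after polynomially many elections. With three or more, no design excludes cycles, and Corollary~\ref{cor:finite} shows that this holds in most large populations drawn from a density as described there.

Termination in the plane has a price. The two-cycle of \cite{ln} shows that rotational symmetry must be given up. Theorem~\ref{thm:direction} says what replaces it for translation invariant functions: there is one ideological direction in which every change of the franchise moves policy. The ratchet achieves this by starting each electorate as far back along its median line as efficiency permits, which may be far from most of its members.

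\section{Future Work}

The population in Corollary~\ref{cor:finite} comes from compactness, and we have no bound on its size or on the length of its cycles. Does every Pareto efficient function in $\R^3$ have a two-cycle under majority rule, as the translation invariant ones do? For $d\ge3$, we also do not know whether a Pareto efficient function without translation invariance can terminate at some quota strictly between $\frac12$ and $\frac{d-1}{d}$. Finally, our cycles may replace the whole electorate at once. Allowing only one admission or expulsion per election could make termination easier to achieve.

\begin{thebibliography}{99}
\bibitem{bms} S.~Barber\`a, M.~Maschler and J.~Shalev. Voting for voters: a model of electoral evolution. \emph{Games and Economic Behavior} 37, 2001.
\bibitem{alon} N.~Alon, M.~Feldman, Y.~Mansour, S.~Oren and M.~Tennenholtz. Dynamics of evolving social groups. \emph{ACM Transactions on Economics and Computation} 7(3), 2019.
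\bibitem{sv} M.~Suzuki and A.~Vetta. How many Freemasons are there? The consensus voting mechanism in metric spaces. arXiv:2005.12505, 2020.
\bibitem{aes} D.~Acemoglu, G.~Egorov and K.~Sonin. Dynamics and stability of constitutions, coalitions, and clubs. \emph{American Economic Review} 102(4), 2012.
\bibitem{ln} V.~Lageschulte and J.~Nishimura. Disenfranchisement in spatial voting games. arXiv:2611.18468, 2026.
\bibitem{black} D.~Black. On the rationale of group decision-making. \emph{Journal of Political Economy} 56, 1948.
\bibitem{greenberg} J.~Greenberg. Consistent majority rules over compact sets of alternatives. \emph{Econometrica} 47(3), 1979.
\bibitem{schofield} N.~Schofield. Social equilibrium and cycles on compact sets. \emph{Journal of Economic Theory} 33, 1984.
\bibitem{mckelvey} R.~D.~McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. \emph{Journal of Economic Theory} 12, 1976.
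\bibitem{szpilrajn} E.~Szpilrajn. Sur l'extension de l'ordre partiel. \emph{Fundamenta Mathematicae} 16, 1930.
\bibitem{rado} R.~Rado. A theorem on general measure. \emph{Journal of the London Mathematical Society} 21, 1946.
\bibitem{cm} L.~Cohen and S.~Matthews. Constrained Plott equilibria, directional equilibria and global cycling sets. \emph{Review of Economic Studies} 47, 1980.
\bibitem{mattila} P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{ms} V.~D.~Milman and G.~Schechtman. \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}. Lecture Notes in Mathematics 1200, Springer, 1986.
\end{thebibliography}

\section{Appendix}

We prove Lemma~\ref{lem:magnify}, to make clear that it needs no measurability. Let $\ell(X)$ be the infimum of the total diameter of countable covers of $X$. We first show that if $\ell(X)>0$ and $\eta>0$, then some $Z\subseteq X$ has $0<\diam Z<\eta$ and $\ell(Z)\ge\frac12\diam Z$.

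Passing to a subset, we may assume that $X$ is bounded. Let $\ell_\eta(X)$ be the same infimum over covers by subsets of $X$ of diameter less than $\eta$. Then $0<\ell_\eta(X)<\infty$. If no such $Z$ existed, each member of such a cover could be replaced by subsets of itself with at most half its diameter in total. This would give $\ell_\eta(X)\le\frac12\ell_\eta(X)$, which is impossible.

Choose $Z_k\subseteq X_k$ in this way, and choose any $z_k\in Z_k$. The sets $\varphi_k(Z_k)$ lie in the closed unit ball, so their closures have a subsequence converging in the Hausdorff metric to a compact set $Y$. If $Y$ were null, it would have an open cover of total diameter less than $\frac12$. That cover would contain $\varphi_k(Z_k)$ for large $k$ in the subsequence, although $\ell(\varphi_k(Z_k))\ge\frac12$. So $Y$ is non-null.

\end{document}
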